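# Polyak Momentum Cannot Match Nesterov's Rate: A Unified Lower Bound for Heavy-Ball and Conjugate Gradient Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Many accelerated methods add a multiple of the previous step to the negative gradient. Examples are heavy ball, its restarted and randomized versions, and nonlinear conjugate gradients. We prove that no such method with nonnegative coefficients attains the optimal rate $O(n^{-2})$ of smooth convex optimization. There are an absolute constant $\eta>0$ and a single smooth convex function on Hilbert space on which **every** sequence of nonnegative stepsizes and momentum coefficients has error $\Omega(n^{-2+\eta})$. The coefficients may be unbounded, random, adaptive, or optimized in hindsight. The proof represents a run as a vibrating string with $n$ point masses, and shows that no such string passes five randomized tests.

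## 1 Introduction

**Gradient Descent and Momentum.** Polyak's heavy-ball method [Pol64] is
$$x_{t+1}=x_t-h_t\nabla f(x_t)+\beta_t(x_t-x_{t-1}),\qquad x_{-1}=x_0. \tag{1}$$
On convex quadratics, suitable coefficients give error $O(n^{-2})$ after $n$ steps. Nesterov [Nes83] obtained this optimal rate for all smooth convex functions with a different recursion.

**Accelerating by Adaptive Coefficients.** Deng, Song and Yang [DSY24] write an update direction as a gradient plus a nonnegative adaptive multiple of an accelerating term. They propose to reject this term when it disagrees with the gradient, or to randomize it, and they suggest momentum as a next candidate for it. Line searches, restarts and conjugate gradient formulas pursue the same goal within (1). This raises a question that is already meaningful without gradient noise:

> *Can any rule for choosing $h_t$ and $\beta_t$ make (1) an optimal method?*

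**A Unified Lower Bound.** For nonnegative coefficients the answer is no, by a polynomial factor. The hard function does not depend on the coefficients, so one theorem covers every rule for choosing them.

## 2 Related Work

**Heavy Ball and Conjugate Gradients.** Heavy ball with the tuning for quadratics can cycle [LRP16], and no constant tuning accelerates on all smooth strongly convex functions [GTD25]. He and Zhang [HZ26] study acceleration by randomized heavy-ball schedules. Slow instances for particular conjugate gradient formulas appear in [NY83, DFST24]. For arbitrary rules in (1), we know of no published lower bound beyond the classical $\Omega(n^{-2})$.

**Acceleration by Stepsizes.** For $\beta_t=0$, the silver schedule has exponent $\log_2(1+\sqrt2)$ [AP25]. Work starting with [MC26] showed that this is optimal among deterministic predetermined schedules [YL26, JH26]. These hard functions depend on the schedule, and random or adaptive stepsizes do beat the silver exponent [A26a, A26b]. Random stepsizes even accelerate fully, in an asymptotic sense, on separable strongly convex functions [AP24].

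**Techniques.** The link between three-term recurrences and strings is classical [GK02]. Chains of one-sided functions appear in the stepsize lower bounds, as described in [YL26]. Our use of random collisions is inspired by Fermi acceleration. The derivative formula for conjugate points belongs to Borůvka's theory of dispersions. Lemma B.5 is a sum rule in the spirit of Bessonov and Denisov's Szegő theorem for strings, and we prove it directly.

## 3 Problem Definition

**Definition 3.1.** An *instance* is a convex function $f$ on a Euclidean space with 1-Lipschitz gradient, together with a start $x_0$ and a minimizer $x^*$. Its *error* after $n$ steps is
$$\frac{f(x_n)-f(x^*)}{\max\{1,\|x_0-x^*\|^2\}}.$$

**Definition 3.2.** A *test* is a random instance whose law depends only on $n$. A coefficient sequence *passes* the test if its expected error is at most $n^{-2+\eta}$.

Throughout, $\nu=10^{-6}$, $k_0=200/\nu+2$ and $\delta=\nu/(100k_0)$. The constant $\eta\in(0,\delta)$ is fixed in Appendix D.

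## 4 A Universal Framework for Momentum Methods

Suppose all $h_t,\beta_t$ are positive. Put $a_0=1$, $a_t=\beta_ta_{t-1}$, $\tau_0=0$ and $\tau_{t+1}=\tau_t+a_t$. Let $\mu$ have an atom of mass $h_t/a_t$ at $\tau_t$ for each $t<n$. The piecewise linear path with $x(\tau_t)=x_t$ starts at rest, and (1) becomes
$$x''=-\nabla f(x)\,\mu .$$
We call $\mu$ the *string*, and write
$$\Lambda=\tau_n,\qquad M(\tau)=\mu(-\infty,\tau],\qquad R(\tau)=\Lambda-\tau,\qquad H=\int R\,d\mu .$$
Multiplying times and dividing masses by the same factor leaves the iterates unchanged.

**Definition 4.1.** A *glide* is a pair $(s,r)$ with
$$s+20r\le\Lambda,\qquad rM(s)\ge n^{2-\delta},\qquad r\mu[s+2r,s+3r]\ge n^{2-\delta}.$$

In a glide, the method travels far on its momentum while still receiving substantial gradient kicks.

### 4.1 In the Case of a Glide

**Lemma 4.2** (Informal version of Proposition B.7). *A string with a glide fails a test.*

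If the mass is concentrated, one collision with a spring causes a large overshoot. If it is spread irregularly, a linear oscillator becomes unstable. If it is spread regularly, the fact that there are only $n$ atoms makes a chain of randomly spaced colliding balls gain speed.

### 4.2 In the Case of No Glide

**Lemma 4.3** (Informal version of Proposition D.3). *A string without a glide fails a test.*

On functions of low curvature, such a string acts like gradient descent with long steps. These steps are effective when a factor $1-h\lambda$ nearly vanishes. We construct a nearly quadratic function with internal clocks that shifts its curvature to avoid such cancellations.

### 4.3 Main Results

**Theorem 4.4.** *There are absolute constants $c,\eta>0$, a convex function $f:\ell^2\to\mathbb R$ with 1-Lipschitz gradient, and a point $x_0$ within distance one of a minimizer, with the following property. For every $n\ge1$ and all $h_t,\beta_t\ge0$, iteration (1) satisfies*
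$$f(x_n)-\min f\ \ge\ c\,n^{-2+\eta}.$$

The proof is in Appendix D.3.

## 5 Applications of Our Analysis

**Adaptive Momentum.** Theorem 4.4 holds for each realized coefficient sequence. It therefore applies to rules with unlimited access to $f$. This includes any line search, and any rejection or restart test that discards the momentum. Taking $\beta_t=0$ covers every nonnegative stepsize rule for gradient descent.

**Nonlinear Conjugate Gradients.** Let $d_t=-\nabla f(x_t)+\gamma_td_{t-1}$ and $x_{t+1}=x_t+h_td_t$, with $h_t>0$ and $\gamma_t\ge0$. This is (1) with $\beta_t=h_t\gamma_t/h_{t-1}$. Hence no such method is optimal, even up to logarithmic factors and with free line searches. Fletcher–Reeves and nonnegative Polak–Ribière are examples.

**Random Schedules.** The function is a mixture of finite-dimensional instances. By Tonelli's theorem, for each $n$ and each random schedule drawn independently of the objective, some finite-dimensional instance has expected error $\Omega(n^{-2+\eta})$.

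## 6 Discussion

**Limitations.** The constant $\eta$ given by the proof is extremely small, so the theorem separates exponents without locating the best one. Negative coefficients are not covered. Neither is a momentum buffer kept separately from the last displacement, since such a buffer can implement Nesterov's method.

**Future Works.** The optimal exponent of (1), and the power of negative momentum, remain open.

## 7 Conclusion

On smooth convex functions, no choice of nonnegative coefficients closes the gap between Polyak's recursion and Nesterov's.

# Appendix

**Roadmap.** Appendix A collects standard facts and the first test. Appendix B excludes glides. Appendix C constructs the clock function. Appendix D applies it and proves Theorem 4.4.

## A Preliminary

### A.1 Notations

We assume that $n$ is sufficiently large. The letters $c,C$ denote positive absolute constants. Derivatives in $\tau$ are right derivatives. For the equation $y''=-\lambda y\mu$, let $G(\tau,\sigma)$ be the solution with value 0 and slope 1 at $\sigma$. Let $\Phi(\sigma)$ be its next zero, if there is one.

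### A.2 Facts

**Fact A.1** ([BE95]). Let $p$ have degree at most $n$, and let $S=\max_{[a,b]}|p|$. Then $|p'|\le2n^2S/(b-a)$ on $[a,b]$, and $S\le(n+1)(b-a)^{-1/2}\|p\|_{L^2[a,b]}$. Outside $[a,b]$, $|p|$ is at most $S$ times the modulus of the degree-$n$ Chebyshev polynomial of $[a,b]$.

**Fact A.2** (Sturm theory [GK02]). Let $\lambda\ge0$. Zeros of independent solutions interlace. For fixed initial data, zeros move left as $\lambda$ increases. A forcing term $F\mu$ adds $\int_{\sigma\le\tau}G(\tau,\sigma)F(\sigma)\,d\mu(\sigma)$ to a solution.

By concavity, $0\le G(\tau,\sigma)\le\tau-\sigma$ up to $\Phi(\sigma)$. Inserting this in the integral equation for $G$ gives
$$G(\tau,\sigma)\ge(\tau-\sigma)/2\quad\text{for all }\sigma\le\tau\le\Lambda,\quad\text{if }\lambda H\le1/2. \tag{2}$$

**Test 1.** Take $f(y)=\lambda y^2/2$ and $y_0=1$, with $\log\lambda$ uniform on $[-10\log n,0]$.

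Write $y_n=P(\lambda)$. Then $\deg P\le n$ and $P'(0)=-H$.

**Lemma A.3.** *If Test 1 is passed, then $H\le\bar H:=n^{2+\eta}$, and $\log P(-\lambda)\le2n\sqrt\lambda+\log n$ for $\lambda\ge0$.*

*Proof.* Passing gives $\int_{n^{-10}}^1P^2\le20n^{-2+\eta}\log n$. By Fact A.1, $|P|\le Cn^{\eta/2}\sqrt{\log n}$ on $[0,1]$. The derivative and Chebyshev bounds in that fact give the two claims. ∎

From now on we assume that Test 1 is passed.

## B Strings with a Glide

Shift and rescale time so that the glide is $(0,1)$. Then
$$\Lambda\ge20,\qquad \mu[2,3]\ge n^{2-\delta},\qquad n^{2-\delta}\le M\le n^{2+\delta}\ \text{ on }[0,4].$$
Put $\lambda_*=n^{-2-\delta}/100$, so that $\lambda_*H\le1/100$.

### B.1 Chains of Balls

Let $\varphi'$ equal $-\lambda_*$ on $(-\infty,1/2]$, vanish on $[1,\infty)$, and be affine in between. For $\lambda\le1/4$, gaps $g_j\ge0$ and $V\ge1$, define
$$f(x)=\varphi(x^0)+\frac\lambda4\sum_{j<k}(x^j-x^{j+1}-g_j)_+^2+\frac{\lambda_*}2(x^k-5V)_+^2 .$$
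With start $0$ and minimizer $(1,\dots,1)$, this is an instance. We call the coordinates *balls* and the last term the *wall*.

Let $X_j$ be the path of ball $j$ when the later balls and the wall are removed. It is convex, nondecreasing, and determined by $\lambda,g_0,\dots,g_{j-1}$. In particular, $X_0'=\lambda_*M$. Ball $j$ *touches* when $X_j$ reaches $g_j$.

**Lemma B.1.** *If ball $j$ touches at time $\sigma$ with speed $v>0$, then*
$$X_{j+1}'(\tau)\ge\tfrac v2\bigl(1-\partial_\tau G(\tau,\sigma)\bigr)\qquad(\sigma\le\tau\le\Phi(\sigma)).$$

*Proof.* The compression $y=x^j-x^{j+1}-g_j$ satisfies $y''=(F-\lambda y_+)\mu$, where $F\ge0$ is the push from behind. By Fact A.2, $y\ge vG(\cdot,\sigma)$ up to $\Phi(\sigma)$. Now integrate the force $\lambda y/2$ on ball $j+1$. ∎

**Lemma B.2.** *If $X_k(0)=0$ and $X_k'(4)\ge V$, then $f(x_n)-\min f\ge\lambda_*V^2$.*

*Proof.* The last ball reaches speed $V$ at a position at most $4V$. It therefore meets the wall by time 9 with speed at least $V$. Later pushes from behind are nonnegative, so (2) gives $x^k(\Lambda)-5V\ge5V$. ∎

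### B.2 The Mass Must Be Spread Out

**Test 2.** Take a chain with $k=1$ and $V=n^{2.5\delta}$. Let $g_0$ be uniform on $[0,1]$, and let $\lambda$ be uniform among the powers of two in $[n^{-3},1/8]$.

**Lemma B.3.** *If Test 2 is passed, some subinterval of $[1,4]$ of length at most one contains $k_0$ intervals of mass at least $n^{2-0.3\nu}$, at mutual distances at least $n^{-0.1\nu}$.*

*Proof.* Put $\ell=1/(10k_0)$ and $A=\lceil n^{5\delta}\rceil$. Divide time into cells of length $\ell/A$. For a cell $I=[\tau,\tau+\ell/A)\subset[1,4]$, we claim
$$\mu(I)\le Am,\qquad m:=1+\mu[\tau-\ell,\tau). \tag{3}$$

Suppose not. With probability at least $cn^{-2\delta}/\log n$, we have $\lambda m\in(1/16,1/8]$ and ball 0 touches at some $\sigma\in[\tau-\ell,\tau-\ell/2]$. Then $G(\cdot,\sigma)$ has slope at least $1/2$ before $\tau$, so $G(\tau,\sigma)\ge\ell/4$.

If $G$ falls to $\ell/8$ within $I$, its slope reaches $-A/8$. Otherwise its slope drops by at least $\lambda\mu(I)\ell/8\ge cA$. In both cases Lemma B.1 gives $X_1'(4)\ge cAn^{-2\delta}\ge V$. By Lemma B.2 the expected error is at least $cn^{-2+2\delta}/\log n$, a contradiction.

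Some cell meeting $[2,3]$ has mass at least $cn^{2-\delta}/A$. By (3), an earlier cell within distance $\ell$ has at least $1/(2A^2)$ times that mass. Repeat this $2k_0$ times and keep every other cell. ∎

Choose atoms $\sigma_0,\sigma_1$ of mass at least one in the first and last of these intervals. Put $\sigma=\sigma_0+n^{-10}$ and $S=(\sigma,\sigma_1]$. Define $D(\lambda)=y(\sigma_1)$, where $y''=-\lambda y\mu$ and $y(\sigma)=y'(\sigma)=1$.

The polynomial $D$ has degree at most $n$. Its roots are real and positive, since they are the eigenvalues of the string $\mu|_S$ with ends fixed at $\sigma-1$ and $\sigma_1$. For $\lambda=-s^2$, each middle interval multiplies $y$ by at least $s^2n^{2-0.4\nu}$ before the next one begins. Hence
$$\log D(-n^{-2+2\nu})\ge200\log n. \tag{4}$$

### B.3 Linear Oscillators Must Be Stable

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals 1 on $[-1,1]$ and is supported in $[-2,2]$.

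**Test 3.** Draw $\lambda\in[n^{-5},1/4]$, $\xi\in[0,1/2]$ and $\theta\in[1,n^{32}]$ uniformly and independently. Start at $0$, with
$$\begin{aligned}f(X,y,z)={}&\tfrac{\lambda_*}2\bigl((X-1)^2+z^2\bigr)+\tfrac\lambda2y^2-n^{-40}\chi\bigl(n^{12}(X-\xi)\bigr)\sin y\\&+\tfrac1{16}\bigl((y-\theta-z)_+^2+(-y-\theta-z)_+^2\bigr).\end{aligned}$$
The sine term has Hessian $O(n^{-16})$. So this is an instance with minimizer $(1,0,0)$, and $f\ge\lambda_*z^2/2$.

**Lemma B.4.** *If Test 3 is also passed, then $|D|\le n^{100}$ on $[0,1/4]$.*

*Proof.* Suppose not. Let $u(\lambda),v(\lambda)$ be the values at $\sigma_1$ of the solutions with data $(1,0)$ and $(0,1)$ at $\sigma$. Thus $D=u+v$. By Fact A.1, with probability at least $n^{-3}$ we have $|D(\lambda)|\ge n^{100}/2$, with $\lambda$ at distance at least $n^{-5}$ from every root of $v$. Fix such a $\lambda$.

We first show $|u/v|\le n^8$. Let $Y$ be the solution with boundary values $1,0$ on $S$, and let $Y_0$ be the affine function with these values. Then $Y=(I-\lambda\mathcal G)^{-1}Y_0$, where $\mathcal G$ is the Dirichlet Green operator. It is self-adjoint on $L^2(\mu|_S)$, and its nonzero eigenvalues are the reciprocals of the roots of $v$. So the inverse has norm at most $n^5$, and
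$$|u/v|=|Y'(\sigma)|=\Bigl|-\frac1{|S|}+\lambda\int_SY_0Y\,d\mu\Bigr|\le n^8 .$$

*Exciting the oscillator.* The force on $X$ stays in $[\lambda_*/2,2\lambda_*]$, and the sine term changes $X$ by $O(n^{-25})$. Thus, with probability at least $n^{-13}$ over $\xi$, the factor $\chi$ equals 1 at time $\sigma_0$ and vanishes outside $[\sigma_0-n^{-10},\sigma]$.

It gives $y$ a total impulse $\iota\in[n^{-40}/2,n^{-37}]$. Since this window is so short, $0\le y(\sigma)\le2n^{-10}\iota$ and $y'(\sigma)\ge\iota/2$. Let $\bar y$ continue these data by $\bar y''=-\lambda\bar y\mu$. The bound on $u/v$ gives
$$|\bar y(\sigma_1)|\ge n^{-50}|D(\lambda)|\ge n^{49}.$$

*Transferring the energy.* Split $S$ into at most $n+2$ intervals on which $\bar y$ has constant sign. For each, let $m$ be the larger of 1 and the maximum of $|\bar y|$ on the earlier intervals. Take the first interval on which $\max|\bar y|\ge m+n^{30}$. Then $m\le2n^{31}$. With probability at least $n^{-32}$ we have $\theta\in[m,m+1]$, and then $y=\bar y$ and $z=0$ on the earlier intervals.

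Let $T$ be the part of this interval where $|\bar y|\ge\theta+n^{30}/2$. We have $\int_T|\bar y|\,d\mu\ge n^{30}/4$. Indeed, either $T$ contains the atom $\sigma_1$, or the slope of $|\bar y|$ drops by at least $n^{30}/4$ across $T$. Consequently
$$\int_T(|\bar y|-\theta)\,d\mu\ge cn^{29}.$$

Let $j$ be the impulse that the last two springs give to $z$ up to the end of $T$. By Fact A.2, $|y-\bar y|\le j$ and $0\le z\le j$ on $T$. If $j\le n^{30}/8$, the compression on $T$ is at least $(|\bar y|-\theta)/2$. In either case $j\ge cn^{29}$.

By (2), $z(\Lambda)\ge j$. The error is therefore at least $n^{54}$ with probability at least $n^{-48}$, a contradiction. ∎

### B.4 A Regular Interval

Put $L=n^{-0.1}$, $d=3n^{-0.19}$ and $d_0=6n^{-1+4\nu}$.

**Lemma B.5.** *If Tests 2 and 3 are passed, there is an interval $J\subset S$ of length $L$, with mass at most $Ln^{2+4\nu}$ and at most $Ln^{1+4\nu}$ atoms, such that on its first half $J'$, for all $\lambda\in[1/8,1/4]$:*

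1. *$\Phi(\tau)-\tau\le d$ everywhere;*
2. *$\Phi(\tau)-\tau\le d_0$ outside a fixed set of measure $o(L)$.*

*Proof.* For $s>0$, let $y_s''=s^2y_s\mu$ with data $(1,1)$ at $\sigma$. Put $u_s=y_s'/(sy_s)$. With integrals over $S$,
$$d(u_s/s)=d\mu-u_s^2\,d\tau,\qquad s\int u_s=\log D(-s^2),\qquad \int u_s^2\le\mu(S)+s^{-2}.$$
Let $B=100\log n$. Since $D(z^2)$ has only real zeros, the Poisson formula gives
$$\int u_s-\frac Bs=\frac1\pi\int_{\mathbb R}\frac{\log|D(x^2)|-B}{s^2+x^2}\,dx .$$
The numerator is nonpositive for $|x|\le1/2$, and at most $n\log(16x^2)$ elsewhere. For $t<s$, the difference of the two kernels lies in $[0,s^2/x^4]$. Hence
$$\int(u_t-u_s)\le B/t+Cns^2. \tag{5}$$

Let $s\ge2t$ and $q=u_t/t-u_s/s$. The jumps cancel, so $q$ is continuous, and $q'=u_s^2-u_t^2$. It stays positive, because $q'>0$ wherever $q=0$. Direct expansion gives
$$(\log q)'=\frac{2st}{s-t}(u_s-u_t)+\frac{s+t}{s-t}\,\frac{(u_s-u_t)^2}{q}.$$
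Take $t=n^{-0.9}$. We have $q(\sigma)\ge1$, $q(\sigma_1)\le n^3$ and $q\le u_t/t$. Integrating and using (5), we obtain
$$\int\frac{(u_s-u_t)^2}{u_t}\le C(n^{0.9}\log n+ns^2). \tag{6}$$

Put $W=n^{1-\nu}$. By (4), and (5) applied to the pair $(n^{-1+\nu},t)$, we have $\int u_t\ge10W$. By Cauchy–Schwarz, $\{u_t\ge4W\}$ has measure at least $n^{-3\nu}$.

The function $1/(tu_t)$ increases at rate at most one. So $u_t\ge2W$ for time $2L$ after each point of this set. If we divide $S$ into blocks of length $L$, at least $n^{0.1-3\nu}/2$ blocks have $u_t\ge2W$ throughout.

By (6), the set $\{u_s<W\}$ has measure at most $n^{-0.1+2\nu}+Cn^\nu s^2$ within these blocks. By Markov's inequality, one block $J$ satisfies the stated bounds on mass and atoms, as well as
$$|J\cap\{u_{n^{-0.1}}<W\}|\le n^{-0.19},\qquad |J\cap\{u_{n^{-3\nu}}<W\}|=o(L).$$

Finally, suppose $u_s(\tau)\ge W$ for one of these two values of $s$, and put $\ell=2/(sW)$. Convexity of $y_s$ gives $su_s(\tau)\le1/\ell+s^2\mu(\tau-\ell,\tau]$. Hence $\ell\mu(\tau-\ell,\tau]\ge s^{-2}$.On the other hand, a positive solution of $y''=-\lambda y\mu$ on $(\tau-2\ell,\tau+\ell]$ would force $\lambda\ell\mu(\tau-\ell,\tau]\le6$, by concavity. Therefore $\Phi(\tau-2\ell)\le\tau+\ell$. Since $\Phi$ is increasing, the two values of $s$ give claims 1 and 2. ∎

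### B.5 Random Collisions Gain Speed

Let $e(\tau)>0$ be minus the slope of $G(\cdot,\tau)$ at $\Phi(\tau)$. Put
$$\phi=\frac{e-1}{e+1},\qquad\Gamma=Ln^{-101\nu}.$$
Divide $J'$ into equal consecutive intervals $J_1,\dots,J_{1000}$.

**Lemma B.6.** *For at least half of the $\lambda\in[1/8,1/4]$, we have $\int_I\phi\ge-d$ for every interval $I\subset J'$, and $\int_{J_i}\phi\ge\Gamma$ for every $i$.*

*Proof.* Suppose neither $\tau$ nor $\Phi(\tau)$ is an atom. Let $u$ be the solution with data $(1,0)$ at $\tau$. The derivative of $G(\cdot,\tau)$ with respect to its starting point is $-u$. Together with constancy of the Wronskian, this gives
$$u(\Phi)=-1/e,\qquad\Phi'=e^{-2},\qquad e'=u'(\Phi).$$
It follows that
$$\phi=\frac{1-\Phi'}4+\frac{(e-1)^2(3e+1)}{4e^2(e+1)}\ \ge\ \frac{1-\Phi'}4+\frac{(1-1/e)^2}4 .$$
This proves the first claim. Since $d=o(\Gamma)$, the second follows if $|e-1|\ge n^{-50\nu}$ outside a set of measure $o(L)$.

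By Lemma B.5 and Markov's inequality, outside measure $o(L)$ the interval $(\tau,\tau+d_0]$ contains $\Phi(\tau)$, has mass at most $n^{1+9\nu}$, and has at most $n^{9\nu}$ atoms. Fix such a $\tau$. Call $\lambda$ *flat* if $e\in[1/2,2]$ and $|e'|\le n^{1-40\nu}$.

For flat $\lambda$, let $p$ be the last atom before $\Phi(\tau)$. Then $u(p)=-1/e+o(1)\in[-3,-1/3]$, and $u$ has exactly one zero in $(\tau,p)$. For a given $p$, the values of $\lambda$ with exactly one such zero and $u(p)<0$ form an interval. On it, Lagrange's identity gives
$$\partial_\lambda\Bigl(-\frac{u'(p)}{u(p)}\Bigr)=\frac1{u(p)^2}\int_{(\tau,p]}u^2\,d\mu>0 .$$
At flat values, $u$ falls from 1 to 0 within time $d_0$, so $\int_{(\tau,p]}|u|\,d\mu\ge1/d_0$. By Cauchy–Schwarz the displayed derivative is then at least $cn^{1-17\nu}$, while $|u'(p)/u(p)|\le3n^{1-40\nu}$. Summing over $p$, the flat values have measure $O(n^{-14\nu})$.

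By Fubini's theorem, at least half of the $\lambda$ are flat only for a set of $\tau$ of measure $o(L)$. Fix such a $\lambda$. The function $e$ is affine as long as neither $\tau$ nor $\Phi(\tau)$ crosses an atom, so it has $O(Ln^{1+4\nu})$ affine pieces. The pieces with $|e'|>n^{1-40\nu}$ contribute measure $O(Ln^{-6\nu})$ to $\{|e-1|<n^{-50\nu}\}$. ∎

**Test 4.** Put $A=n^{0.01}$ and $N=16An^{101\nu}$. Take a chain with $V=n^9$ and $\lambda$ uniform on $[1/8,1/4]$. Its gaps are generated in 1000 independent stages. Stage $i$ draws:

- a uniform power of two $V_i\in[n^{-1},n^9]$, which sets the rate $\kappa_i=8/(V_i\Gamma)$;
- a uniform number $k_i\in\{0,\dots,\lceil10N\rceil\}$ of independent exponential gaps with rate $\kappa_i$;
- an offset $o_i/\kappa_i$ added to its first gap, where $o_i$ is a uniform integer in $[0,n^{200\nu}]$, or in $[0,n]$ when $i=1$.

**Proposition B.7** (Formal version of Lemma 4.2). *A string with a glide fails one of Tests 1–4.*

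*Proof.* Suppose Tests 1–3 are passed, and fix $\lambda$ as in Lemma B.6. Consider stage $i$ and write $J_i=[a,b]$. Let $j$ be the last ball produced so far, and suppose $n^{-2\delta}/100\le X_j'(a)<n^9$.

For $i>1$, this ball began moving within $J$, so $X_j(a)\le LX_j'(a)$. For $i=1$, we have $X_0(a)\le1/100$. We condition on three events:

- $X_j'(a)\in[V_i,2V_i)$;
- the offset lies within $1/\kappa_i$ below $X_j(a)$;
- $g_j>X_j(a)$.

Together they have probability at least $n^{-201\nu}$, with an extra factor $1/n$ when $i=1$. The remaining gap is exponential, by memorylessness.

Using an unlimited supply of gaps, run the following procedure from time $\rho=a$.

1. If $X_j'(b)\ge2AV_i$, stop with *success*.
2. If $g_j\le X_j(\rho)$, stop with *overlap*.
3. Wait until ball $j$ touches, at time $t_j$, and count a collision.
4. Set $\rho=\Phi(t_j)$, increase $j$, and repeat.

Stop with *timeout* if time passes $b$. Let $\mathcal L\subset J_i$ be the set of times spent waiting in step 3.

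While waiting, collisions have hazard rate $\kappa_iX_j'\le2\kappa_iAV_i$. Their number $Z$ therefore has $\mathbb EZ\le N$. At step 2, a newly struck ball has traveled at most $2AV_id$. So overlap has probability at most $N^2d/L=o(1)$.

By Lemma B.1,
$$\frac1{X_{j+1}'(\Phi(t_j))}\le\frac{1-\phi(t_j)}{X_j'(t_j)} .$$
Each $X_j'$ is nondecreasing, so telescoping gives $\sum_j\phi(t_j)/X_j'(t_j)\le1/V_i$. When we take expectations, the speeds cancel against the hazard rate:
$$\kappa_i\,\mathbb E\int_{\mathcal L}\phi\le1/V_i .$$
On the other hand, Lemma B.6 and $\phi\le1$ give $\int_{\mathcal L}\phi\ge\Gamma\mathbf 1_{\text{timeout}}-d-dZ$. Since $dN=o(\Gamma)$, timeout has probability at most $1/8+o(1)$.

Thus success with $Z\le10N$ has probability at least $1/2$. Requiring also $k_i=Z$, the stage multiplies the speed by at least $A$ with probability at least $n^{-0.01-400\nu}$, apart from the extra factor when $i=1$. Once the speed reaches $n^9$, we simply require the remaining $k_i$ to vanish.

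Since $A^{1000}=n^{10}$, we obtain $X_k'(4)\ge n^9$ with probability at least $n^{-12}$. The chain has at most $n$ balls. By Lemma B.2 the expected error is at least $\lambda_*n^{18-12-1}>1$. ∎

## C A Clock Function for Gradient Descent

### C.1 Definitions

Let $K$ be a large absolute constant and $w=K^{-C_0}$, where $C_0$ is fixed in Lemma C.1. In this appendix, $c$ and $C$ do not depend on $K$.

The variables are blocks $\mathbf x_j=(a_j,z_j,b_j)\in\mathbb R^3$ for $0\le j\le m$. A block is

- *running* if $a/z,b/z>0$ and $ab\ge z^2$;
- *stopped* if $|\log(a/z)|,|\log(b/z)|\le9$ and $\log(ab/z^2)\le-K^{-30}$.

We use three kinds of $[0,1]$-valued *gates*. Each is a product of rescaled copies of a fixed smooth cutoff.

- $E_j$ depends on $\log(a_j/z_j)$ and $\log(b_j/z_j)$. It equals 1 when both have modulus at most 10 and their sum is at most $-2K^{-31}$. It vanishes unless both are defined, have modulus at most 11, and have sum at most $-K^{-31}$.
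- $C_j$ depends on $\|\mathbf x_j\|^2/z_{j-1}^2$ and $z_j^2/z_{j-1}^2$. It equals 1 when these are at most $K^2$ and $1-K^{-5}/2$. It vanishes unless they are at most $4K^2$ and $1-K^{-5}/4$.
- $B_j$ depends on $\|\mathbf x_{j-1}\|^2/z_j^2$. It equals 1 up to $K^2$ and vanishes beyond $4K^2$.

Draw independent *symbols* $(v_j,p_j,q_j,\rho_j)$ for $j=1,2,\dots$ until the first halt, whose index is $m$. The default values are $v=p=q=0$ and $\rho=(1-K^{-5})^{1/2}$.

| Symbol | Probability | Changes from the default |
|---|---|---|
| halt | $K^{-5}$ | none |
| skip$\pm$ | $K^{-5}$ each | $v=\pm K^4w$, $p=K^{-9}$ |
| wait | $K^{-5}$ | described below |
| plain | $1-4K^{-5}$ | $p$ uniform on $[K^{-10},2K^{-10}]$ |

A wait symbol draws an integer $N\ge1$ with probability $2^{-N}$ and sets $\rho=\exp(-20N)$. It draws $v$ uniformly from $\{0,4w\}$. It draws $(p,q)$ uniformly from the points of $(K^{-10}\mathbb Z\cap[-3N,3N])^2$ with $p+q\ge0$.

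Put $v_j'=v_j$ for skip symbols and $v_j'=0$ otherwise. Define $\theta_0=0$ and
$$\theta_j=(1-E_j)C_j(\theta_{j-1}+v_jE_{j-1}),$$
$$2F=\sum_{j=0}^m(1+\theta_j)\|\mathbf x_j\|^2+\sum_{j=1}^{m-1}E_{j-1}(1-E_j)C_j\Bigl[w(b_j^2-a_j^2)+v_j'B_j\|\mathbf x_{j-1}\|^2\Bigr].$$
The start is $\mathbf x_0=(\exp(-1),1,1)$ and $\mathbf x_j=\rho_1\cdots\rho_j(\exp p_j,1,\exp q_j)$. Its squared norm is at most $CK^5$. Block 0 is stopped and all the others are running.

**Lemma C.1.** *For a sufficiently large absolute $C_0$, the function $F$ is convex and 2-smooth, and $F(x)\ge\|x\|^2/4$. Moreover, $|\partial_yF|\le2|y|$ for every coordinate $y$.*

*Proof.* Work first where no block vanishes, so that $F$ is smooth. Assign the scale $\ell=|z_k|$ to $E_k$ and $B_k$, and $\ell=|z_{k-1}|$ to $C_k$. Each gate has first derivatives at most $K^C\min(1/\ell,|y|/\ell^2)$ and second derivatives at most $K^C/\ell^2$.

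As a function of the gate values, $\theta_i$ is affine in each one. By induction, $|\theta_i|\le(1-E_i)K^4w$. Its first and second derivatives in the gate values are therefore $O(K^4w)$.

If a derivative of a gate with index $k$ contributes to $\theta_i$, then $x$ lies in the supports of that derivative and of $C_{k+1},\dots,C_i$. Hence $\|\mathbf x_i\|\le CKr^{i-k}\ell$, where $r^2=1-K^{-5}/4$. Summing over $i$, the term $\sum_i\theta_i\|\mathbf x_i\|^2$ has $y$-derivative at most $wK^C|y|$. Its Hessian entries between blocks $k$ and $k'$ are at most $wK^Cr^{|k-k'|}$.

Each term of the second sum involves two adjacent blocks. Wherever one of its gates varies, the variables in its quadratic factor are at most $CK$ times that gate's scale. So the same bounds hold for it.

Thus $\|\nabla^2F-I\|\le wK^C$ and $|\partial_yF-y|\le wK^C|y|$. Choose $C_0$ so that $wK^C\le1/2$. The excluded subspaces have codimension three, so the conclusions extend to them by continuity. ∎

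### C.2 Main Result

Define $\gamma(u)=wu/(1-u)$ and
$$\psi(u)=\log(1-u)^2+\mathbf 1\{|\gamma(u)|\ge1/K\}-60\log K\cdot\min\{|\gamma(u)|,1\}.$$

Call a point *regular* if its coordinates are nonzero and $F$ agrees with one diagonal quadratic form at all points within coordinatewise relative distance $K^{-33}$ of it. We require the curvatures to belong to the finite set
$$\Theta=1+\{0,4w,\pm K^4w\}+\{0,\pm w\}.$$

**Proposition C.2.** *Run $x\leftarrow x-u_s\nabla F(x)$ with any fixed finite sequence of steps $u_s\ge0$, $u_s\ne1$. Then*
$$\mathbb E\bigl[z_m(\mathrm{final})^2\,\mathbf 1\{\text{all iterates are regular}\}\bigr]\ge K^{-6}\exp\sum_s\psi(u_s).$$

*Proof.* Say that the run is in *stage $j$* if the following hold:

- the blocks before $j$ are stopped and the others are running;
- for $i\ge j$, $\|\mathbf x_i\|\le K|z_{i-1}|/2$ and $z_i^2\le(1-K^{-5})z_{i-1}^2$;
- if $v_j'\ne0$, then $\|\mathbf x_{j-1}\|\le K|z_j|/2$.

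Such a point is regular. The coordinate $z_j$ and all later blocks have curvature $1+v_j$. Block $j-1$ has curvature $1+v_j'$, and earlier blocks have curvature 1. If $j<m$, the coordinates $a_j,b_j$ have curvatures $1+v_j\mp w$.

Write $\gamma_s=\gamma(u_s)$. Step $s$ multiplies $z_j$ and the later blocks by $(1-u_s)(1-v_j\gamma_s/w)$. For $j<m$, it multiplies $a_j/z_j$ and $b_j/z_j$ by $1\pm\gamma_s'$, where
$$\gamma_s'=\frac{\gamma_s}{1-v_j\gamma_s/w}.$$
Thus the clock $a_jb_j/z_j^2$ is multiplied by $1-\gamma_s'^2$. Every other block keeps its direction.

We prove the following claim by backward induction on $t$. *If a stage $j$ starts at step $t$ with a fresh symbol, the conditional expectation in the proposition is at least $K^{-6}z_{j-1}^2\exp\sum_{s\ge t}\psi(u_s)$.* At that moment $z_j=\rho_jz_{j-1}$.

Call step $s$ *deep* if $|\gamma_s|\ge1/K$. If no deep step remains, the halt symbol proves the claim. Otherwise let $\tau$ be the first index with $\sum_{s=t}^\tau\gamma_s^2\ge4K^{-10}$, and put $\mathcal L=\sum_{t\le s<\tau}|\gamma_s|$.

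In each of three cases we find symbols that keep the run in stage $j$ until block $j$ becomes stopped in a single step. It suffices to check that their probability, times the ratio of the final $z_j^2$ to the initial $z_{j-1}^2$, is at least $\exp\sum\psi(u_s)$ over the stage. We omit the common factor $\prod(1-u_s)^2$.

**Case 1: $\mathcal L<1$ and $\tau$ is not deep.** Use a plain symbol. The logarithm of the clock starts at $p$ and becomes negative by step $\tau$. The set of $p$ for which it first lands in $(-K^{-30},0)$ has measure at most
$$\sum_{s=t}^\tau\min(2\gamma_s^2,K^{-30})\le\sqrt2K^{-15}\sum_{s=t}^\tau|\gamma_s|\le2K^{-15}.$$
For every other $p$ the block becomes stopped, since its two logarithmic ratios remain in $[-3,3]$. The probability of these symbols, times $\rho^2$, is at least $1-7K^{-5}$.

Each such stage has $\sum|\gamma_s|\ge K^{-5}/2$. So the last term of $\psi$ contributes a factor at most $K^{-30K^{-5}}\le1-7K^{-5}$, as required.

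**Case 2: $\mathcal L<1$ and $\tau$ is deep.** We have $\prod_{t\le s<\tau}(1-K^8\gamma_s^2)\ge1-4K^{-2}$. Hence one of the two skip symbols has $\prod_{t\le s<\tau}(1-v\gamma_s/w)\ge1/2$. Use it.

Before $\tau$ we have $|\gamma_s'|\le1.1|\gamma_s|$, so the logarithm of the clock falls by at most $10K^{-10}<p$. At $\tau$ we have $|\gamma_\tau'|\in[K^{-4}/2,2K^{-4}]$, which stops the block. The ratio $z_j/z_{j-1}$ is constant throughout, because $v_j'=v_j$.

The resulting factor is at least $K^{-5}(K^3-1)^2/8\ge\exp(1)$, which pays for the single deep step.

**Case 3: $\mathcal L\ge1$.** Let $\tau'\ge\tau$ be the first index with $|\gamma_{\tau'}|\ge2K^{-5}$. Put $\mathcal L'=\sum_{t\le s<\tau'}|\gamma_s|\ge1$. Use a wait symbol with $N=\lceil\mathcal L'\rceil$. Take $v=0$ if $|\gamma_{\tau'}|\le1/2$, and $v=4w$ otherwise. In both cases
$$2K^{-5}\le|\gamma_{\tau'}'|\le1/2,\qquad|1-v\gamma_{\tau'}/w|\ge1 .$$

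Choose $p,q$ so that, just before step $\tau'$, both logarithmic ratios lie in $[0,K^{-10}]$. This choice has $|p|,|q|\le3N$ and $p+q\ge0$. Since the clock is nonincreasing, the block runs until step $\tau'$, and that step stops it. The factor $\rho=\exp(-20N)$ ensures the size conditions of the stage.

The resulting factor is at least
$$\tfrac12K^{-5}2^{-N}(7NK^{10})^{-2}\exp(-50N)\ge\exp(1)K^{-30N}\ge\exp(1)K^{-60\mathcal L'}.$$
At most one step of the stage is deep, so this completes the induction. ∎

**Lemma C.3.** *For large $K$, there is $\alpha\in(1/2,1)$ such that $\int_a^\infty\psi(u)u^{-1-\alpha}\,du\ge0$ for all $a\ge0$.*

*Proof.* First take $\alpha=1/2$. The classical identity $\int_0^\infty\log|1-x^2|\,x^{-2}dx=0$ shows that the first term of $\psi$ contributes zero when $a=0$. That term is negative below 2 and positive above 2. So its contribution is positive for $a>0$, and at least $c$ for $a\in[1/2,3]$.

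The third term costs at most $Cw\log K\log(1/w)\le Cw\log^2K$. For $a\le1/2$, the second term gives at least $Kw$. Thus the integral has a positive lower bound on $a\in[0,3]$.

By dominated convergence this persists for some $\alpha>1/2$. Finally, $\psi>0$ on $[3,\infty)$. ∎

We now fix $K$ and $\alpha$, and allow constants to depend on them.

## D Strings without a Glide

Set
$$\begin{gathered}\eta=\frac{(\alpha-1/2)\delta}{2\cdot10^5},\qquad\kappa=n^{-\delta/10},\qquad Q=n^{\delta/10^5},\\ \lambda_0=n^{-2+2\eta},\qquad\lambda_1=Q\lambda_0,\qquad N=\lambda_1\bar H .\end{gathered}$$
Then $1\le N\le\kappa^{-0.001}$.

### D.1 Reduction to Gradient Descent

Put $X(\tau)=\int_{-\infty}^\tau M$ and $Y(\tau)=\int_{(-\infty,\tau]}R\,d\mu$. Then $Y=X+MR\le H$.

**Lemma D.1.** *If there is no glide, $(-1,\Lambda]$ splits into at most $\kappa^{-1/2}+1$ pieces $(\sigma_k,\sigma_{k+1}]$. Each contains a time $\sigma_k^*$ such that*
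$$\begin{gathered}(MR)(\sigma_{k+1})\le3\kappa\bar H,\qquad X(\sigma_k^*)-X(\sigma_k)\le2\sqrt\kappa\bar H,\\ Y(\sigma_{k+1})-Y(\sigma_k^*)\le\kappa\bar H,\qquad R(\sigma_{k+1})\le3\sqrt\kappa R(\sigma_k).\end{gathered}$$

*Proof.* Given $\sigma_k$, let $s$ be the first time at which $Y$ has increased by at least $\sqrt\kappa\bar H$. If there is none, finish with $\sigma_k^*=\sigma_{k+1}=\Lambda$. Otherwise $X(s)-X(\sigma_k)\le(\sqrt\kappa+3\kappa)\bar H$.

If $(MR)(s)\le\kappa\bar H$, take $\sigma_k^*=\sigma_{k+1}=s$.

If not, take $\sigma_k^*=s+\kappa R(s)$ and $\sigma_{k+1}=\Lambda-\kappa R(s)$. Put $r=\kappa R(s)/20$, so that $rM(s)\ge n^{2-\delta}$. The absence of glides bounds the mass of each interval $[s'+2r,s'+3r]$ with $s\le s'\le\Lambda-20r$ by $n^{2-\delta}/r$. We can cover $[\sigma_k^*,\sigma_{k+1}]$ by $O(1/\kappa)$ such intervals. Hence
$$R(s)\,\mu[\sigma_k^*,\sigma_{k+1}]\le Cn^{2-\delta}/\kappa^2\le\kappa\bar H .$$
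Together with $M(\sigma_k^*)R(s)\le2H$, this gives the first three bounds.

For the fourth, a nonfinal piece has mass at least $\sqrt\kappa\bar H/R(\sigma_k)$ and at most $3\kappa\bar H/R(\sigma_{k+1})$. ∎

Let $H_k=Y(\sigma_{k+1})-Y(\sigma_k)$, so that $\sum_kH_k=H$.

**Lemma D.2.** *Let $\lambda\in(0,\lambda_1]$, and let $y''=-\lambda\theta(\tau)y\mu$ start at rest, with $|\theta|\le2$. Suppose that, on the pieces up to a given one, $\theta$ equals a constant $\vartheta_k$ on $(\sigma_k,\sigma_k^*]$, and $|1-\lambda\vartheta_kH_k|\ge\kappa^{0.01}$. Then, uniformly over these pieces,*
$$y(\sigma_{k+1})=(1+o(1))\,y(0)\prod_{i\le k}(1-\lambda\vartheta_iH_i).$$
*Also $y=(1+o(1))y(\sigma_{k+1})$ on the next interval $(\sigma_{k+1},\sigma_{k+1}^*]$, whatever $\theta$ is there. The same holds on the first interval.*

*Proof.* We maintain the bound $R|y'|\le\kappa^{0.9}|y|$ at the cuts. Normalize $y(\sigma_k)=1$ and use
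$$y(\tau)=1+(\tau-\sigma_k)y'(\sigma_k)-\lambda\int_{(\sigma_k,\tau]}(\tau-s)\theta(s)y(s)\,d\mu(s).$$
Using only $|\theta|\le2$, Lemma D.1 gives $y=1+O(N\sqrt\kappa)$ up to $\sigma_k^*$, and $|y|\le CN$ on the whole piece. Writing $\sigma_{k+1}-s=R(s)-R(\sigma_{k+1})$, we then obtain
$$\begin{gathered}y(\sigma_{k+1})=1-\lambda\vartheta_kH_k+O(\kappa^{0.9}+\lambda H_kN\sqrt\kappa+N^2\kappa),\\ (R|y'|)(\sigma_{k+1})\le3\kappa^{1.4}+CN^2\kappa .\end{gathered}$$
Thus $|y(\sigma_{k+1})|\ge\kappa^{0.01}/2$, and the maintained bound is restored. The relative errors sum to $O(\kappa^{-0.01}(\kappa^{0.4}+N^2\sqrt\kappa))=o(1)$. ∎

### D.2 The Last Test

**Test 5.** Take $f=\lambda F$, with $F$ and its start as in Appendix C. Draw $\lambda\in[\lambda_0,\lambda_1]$ independently, with density proportional to $\lambda^{-1-\alpha}$.

**Proposition D.3** (Formal version of Lemma 4.3). *A string without a glide fails Test 1 or Test 5.*

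*Proof.* Suppose Test 1 is passed. Lemma D.2 with $\theta=-1$, together with Lemma A.3, gives
$$\sum_k\log(1+\lambda_1H_k)\le\log P(-\lambda_1)+o(1)\le Cn^\eta\sqrt Q .$$

For every $h>0$ we claim
$$\mathbb E_\lambda\psi(\lambda h)\ge-CQ^{-\alpha}\log(1+\lambda_1h).$$
The left side is a bounded positive multiple of $(\lambda_0h)^\alpha\int_{\lambda_0h}^{\lambda_1h}\psi(u)u^{-1-\alpha}du$. If $\lambda_1h\le1/2$, use $\psi(u)\ge-Cu$. Otherwise use Lemma C.3 and subtract the tail beyond $\lambda_1h$, where $\psi(u)\le C\log(1+u)$. This proves the claim.

Consequently $\Psi(\lambda)=\sum_k\psi(\lambda H_k)$ satisfies
$$\mathbb E\Psi\ge-Cn^\eta Q^{1/2-\alpha}=-Cn^{-\eta}.$$

Call $\lambda$ *good* if $|1-\lambda\vartheta H_k|\ge\kappa^{0.01}$ for all $k$ and all $\vartheta\in\Theta$. At most $4N$ pieces have $\lambda_1H_k\ge1/4$, so the other values of $\lambda$ have probability $O(N\kappa^{0.01})$. Also $\Psi\le CN$, because $\psi(u)\le Cu$. Hence $\mathbb E[\Psi\mathbf 1_{\text{good}}]\ge-o(1)$, and Jensen's inequality gives
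$$\mathbb E[\exp(\Psi)\mathbf 1_{\text{good}}]\ge1-o(1).$$

Fix a good $\lambda$, and symbols for which gradient descent on $F$ with steps $\lambda H_k$ has only regular iterates. By Lemma C.1, each coordinate of the momentum run solves an equation of the form in Lemma D.2.

We compare the two runs by induction over the pieces. On $(\sigma_k,\sigma_k^*]$, Lemma D.2 places the momentum run within coordinatewise relative distance $o(1)$ of the $k$-th gradient iterate. That iterate is regular, so each curvature is a constant in $\Theta$ on this interval. The lemma therefore applies to piece $k$ as well. Thus the final points agree up to coordinatewise factors $1+o(1)$.

By Lemma C.1 and Proposition C.2, the expected error in Test 5 is at least $c\lambda_0=cn^{-2+2\eta}$. This exceeds $n^{-2+\eta}$. ∎

### D.3 Proof of Theorem 4.4

By Propositions B.7 and D.3, for large $n$ every positive coefficient sequence fails one of the five tests.

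Translate every instance so that its minimizer and minimum value are zero. Rescale it by $f(x)\mapsto f(rx)/r^2$, with $r=\max\{1,\|x_0\|\}$. Its start then has norm at most one, and its final function value equals its error.

Choose an integer $j\ge j_0$ with probability proportional to $j^{-2}$, where $j_0$ is a large constant. Choose one of the five tests for $n=2^j$ uniformly, and draw an instance $(f_\omega,x_{0,\omega})$ from it. On the separable Hilbert space $L^2(\Omega;\ell^2)\cong\ell^2$, define
$$f(x)=\mathbb E\,f_\omega(x(\omega)),\qquad x_0(\omega)=x_{0,\omega}.$$
This function is convex and 1-smooth, is minimized at $0$, and has $\|x_0\|\le1$. Its gradient acts pointwise in $\omega$, so (1) runs on all the instances at once. For $n=2^j$ and positive coefficients,
$$f(x_n)\ge cj^{-2}n^{-2+\eta}.$$

The final iterate is continuous in the coefficients, so the bound also holds for nonnegative ones. For general $n$, pad the sequence to a power of two using $h_t=\beta_t=0$. Replacing $\eta$ by $\eta/2$ absorbs the factor $j^{-2}$. ∎
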